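# The Price of Learning the Agreement Between Many Views

Claude

*Autonomous unpublished manuscript*

## A Uniform Rademacher Bound for Multi-view Co-regularization

**Abstract.** Co-regularized kernel learning with $V$ views involves of the order of $V^2$ parameters. Maillard and Vayatis showed that, when these are fixed in advance, the Rademacher complexity on $l$ labeled points is within a constant factor of $2b/(Vl)$, where $b^2$ is the trace of an explicit matrix. We prove that the same formula holds for all values of the parameters at once, with high probability and with leading constant one on both sides. On $n$ points, the error on $b$ is $O(d\sqrt{V\log(Vn)})$, where $d^2$ is the top eigenvalue of that matrix. Thus the $V^2$ parameters count as $V\log(Vn)$ degrees of freedom, whatever their range or sparsity. A matching construction shows that this error term is optimal, logarithm included. We then derive a uniform bound for localized classes and a parameter selection rule with an optimal remainder.

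## 1 Introduction

A patient may be described by many medical tests, and a scene by a network of cameras. Some of these views should lead to nearly the same prediction and others should not, and one seldom knows which in advance. Co-regularization (Sindhwani et al., 2005), a descendant of co-training (Blum & Mitchell, 1998), fits one predictor per view and penalizes their disagreements. The Rademacher complexity of the resulting class was computed for two views in (Rosenberg & Bartlett, 2007). The main theorem of (Maillard & Vayatis, 2009) extends this computation to $V$ views, with graph smoothness penalties and separate weights for each pair of views. The class is a ball in a single data-dependent kernel space, which also gives localized bounds (see (Sindhwani & Rosenberg, 2008), (Rosenberg et al., 2009), and (Minh et al., 2016) for a vector-valued formulation).

These bounds concern one parameter value, chosen before the labels are seen. In practice the parameters are learned, and the relevant class is a union over their values. Two questions follow: (i) does the trace formula survive this union? and (ii) how does the cost of the union grow with $V$?

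General results on learning the kernel give partial answers. A union of $M$ classes costs an additive term proportional to $\sqrt{\log M}$ (Maurer et al., 2014), but a product grid of the weights has $\log M$ at least of order $V^2$. The bounds of (Srebro & Ben-David, 2006) and (Ying & Campbell, 2010) use the pseudo-dimension of the kernel family, which here can reach $V(V-1)/2$ (Section 5). The logarithmic bounds of (Cortes et al., 2010) concern convex combinations of given kernels, whereas our kernel involves the inverse of a combination. Recent bounds for tuning across problem instances (Le et al., 2026), (Nguyen & Nguyen, 2026) also grow at least linearly with the number of parameters.

In this paper we answer both questions. The trace formula holds simultaneously for all parameters, with an additive error governed by $V\log(Vn)$, and this error cannot be reduced in general. To our knowledge, no uniform bound with a subquadratic parameter count was known for this problem. The proof rests on spectral sparsification (Batson et al., 2012), and it needs the weights to be nonnegative. Sign constraints are known to have a regularizing effect in covariance estimation as well (Soloff et al., 2020).

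Section 2 sets the notation. Section 3 gives the main theorem and its optimality. Section 4 treats localization and parameter selection, and Section 5 works out examples that delimit the result. The proofs of the theorems are in the Appendix.

## 2 Setup for Multi-view Co-regularization

We fix $V\ge2$ and points $x_i=(x_i^{(1)},\dots,x_i^{(V)})$, $i\le n=l+u$, of which the first $l\ge1$ are labeled. We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes universal constants, which may change from line to line. Throughout,
$$H=V\log(Vn)>1 .$$

**Views.** View $v$ carries a reproducing kernel Hilbert space $\mathcal F^{(v)}$ with kernel $k_v$ and norm $\|\cdot\|_v$. An element $f=(f^{(1)},\dots,f^{(V)})$ of the product $\mathcal F$ predicts with $\phi_f(x)=\frac1V\sum_v f^{(v)}(x^{(v)})$. Let $\mathbf f^{(v)}\in\mathbb R^n$ list the values of $f^{(v)}$ on the sample, and let $z_i\in\mathbb R^V$ list the values of the $V$ views at $x_i$. Each view also has a graph Laplacian $L^{(v)}$, which may be any symmetric positive semidefinite $n\times n$ matrix.

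**Agreement.** For weights $c=(c_{vw})_{v<w}$, define the symmetric $V\times V$ matrix $\Lambda(c)$ by $z^T\Lambda(c)z=\sum_{v<w}c_{vw}(z_v-z_w)^2$.

**Definition 1 (Penalty).** A parameter is a tuple $\theta=(\lambda,\gamma,\alpha,c^L,c^U)$ with all $\lambda_v>0$ and all other entries nonnegative. Its penalty is
$$\pi_\theta(f)=\sum_v\lambda_v\|f^{(v)}\|_v^2+\sum_{v,w}\gamma_v\alpha_w\,\mathbf f^{(v)T}L^{(w)}\mathbf f^{(v)}+\sum_{i\le l}z_i^T\Lambda(c^L)z_i+\sum_{i>l}z_i^T\Lambda(c^U)z_i .$$

This is the compound penalty of (Maillard & Vayatis, 2009), written over unordered pairs. Their theorem also needs nonnegative weights, since its formula contains their square roots.

**Definition 2 (Classes).** We set $\mathcal J_\theta=\{\phi_f: f\in\mathcal F,\ \pi_\theta(f)\le1\}$, and $\mathcal J_\Theta=\bigcup_{\theta\in\Theta}\mathcal J_\theta$ for a set $\Theta$ of parameters.

If the loss is nonnegative and $\mathrm{Loss}(0)\le1$, a minimizer of $\mathrm{Loss}+\pi_\theta$ has its predictor in $\mathcal J_\theta$. When $\theta$ is selected from $\Theta$ by any rule, the predictor lies in $\mathcal J_\Theta$.

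## 3 Uniform Complexity Bound

### 3.1 Preliminaries

For independent uniform signs $\sigma_i$, the Rademacher complexity of a class $\mathcal G$ is
$$R_l(\mathcal G)=\mathbb E_\sigma\sup_{\phi\in\mathcal G}\Big|\frac2l\sum_{i\le l}\sigma_i\phi(x_i)\Big| .$$
It controls the excess risk for bounded Lipschitz losses when $\mathcal G$ does not depend on the labeled sample (Bartlett & Mendelson, 2002). This applies to $\mathcal J_\Theta$ when $c^L=0$ and the Laplacians and $\Theta$ involve only unlabeled data. The results below hold for every sample and need no such restriction.

Let $\mathcal L=\prod_v\mathrm{span}\{k_v(x_i^{(v)},\cdot):i\le n\}$, a Euclidean space of dimension at most $nV$. Projecting onto $\mathcal L$ preserves the values on the sample and does not increase the penalty, so we may work in $\mathcal L$. There $\pi_\theta(f)=\langle f,P_\theta f\rangle$ with $P_\theta\succ0$. Define $\Phi f=(V\phi_f(x_i))_{i\le l}$ and
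$$G_\theta=\Phi P_\theta^{-1}\Phi^T,\qquad b_\theta^2=\operatorname{tr}G_\theta,\qquad d_\theta^2=\|G_\theta\| .$$
The Cauchy–Schwarz inequality and its equality case give
$$\sup_{\phi\in\mathcal J_\theta}\Big|\frac2l\sum_{i\le l}\sigma_i\phi(x_i)\Big|=\frac{2}{Vl}Z_\theta,\qquad Z_\theta=\sqrt{\sigma^TG_\theta\sigma}. \tag{1}$$

Theorem 1 of (Maillard & Vayatis, 2009) expands $b_\theta^2$ by the Woodbury formula and places $R_l(\mathcal J_\theta)$ between a constant multiple of $2b_\theta/(Vl)$ and $2b_\theta/(Vl)$. The quantity $d_\theta\le b_\theta$ appears in their bound on the diameter of the class.

### 3.2 Rademacher Complexity over All Parameters

Write $b_\Theta=\sup_{\theta\in\Theta}b_\theta$ and $d_\Theta=\sup_{\theta\in\Theta}d_\theta$.

**Theorem 1 (Uniform Rademacher complexity bound).** *For all kernels, Laplacians and samples, the following hold.*

*(i) For every $t\ge0$, with probability at least $1-e^{-t}$ over $\sigma$, simultaneously for all parameters $\theta$,*
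$$|Z_\theta-b_\theta|\le C\,d_\theta\sqrt{V\log(Vn)+t}.$$

*(ii) For every nonempty set $\Theta$ of parameters, finite or not,*
$$\frac2{Vl}\sup_{\theta\in\Theta}\sqrt{b_\theta^2-\min\{d_\theta^2,\,b_\theta^2/2\}}\ \le\ R_l(\mathcal J_\Theta)\ \le\ \frac2{Vl}\Big(b_\Theta+C\,d_\Theta\sqrt{\min\{H,\ l,\ \log|\Theta|\}}\Big).$$

The new content is (i) and the term $H$ in (ii). The term $\log|\Theta|$ is known (Maurer et al., 2014), and the lower bound follows the argument of (Latała & Oleszkiewicz, 1994). We include them so that the case $|\Theta|=1$ contains the theorem of Maillard and Vayatis, with the correct lower constant $2^{-1/2}$ (see Section 5).

We briefly describe the proof of (i). Replacing each agreement graph by a sparse approximation would reduce the number of parameters, but would also cause a multiplicative error on $b_\theta$. Instead we write each graph exactly as an average of sparse graphs that approximate it only coarsely. The inverse $P_\theta^{-1}$ then becomes a geometrically convergent series, whose $k$-th term is an average of matrices with $O((k+1)V)$ parameters. We bound the fluctuations term by term, so the trace is never approximated.

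### 3.3 Asymptotics and Optimality

*Large effective rank.* By (i), $Z_\theta/b_\theta$ tends to one in probability, uniformly over any set of parameters on which the effective rank $b_\theta^2/d_\theta^2$ is much larger than $H$. If $d_\Theta\sqrt H=o(b_\Theta)$, then $R_l(\mathcal J_\Theta)=(1+o(1))\,2b_\Theta/(Vl)$. In that regime, learning all the weights has no first-order cost.

*The second term.* The remainder is attained, up to a constant, for both small and large ranks.

**Theorem 2 (Optimality).** *Let $V\ge2$, $r\ge1$, $l\ge2r$ and $u\ge\max\{l,9r^2\}$ be integers. There are a sample, linear kernels and a finite set $\Theta$, with $\gamma=0$ and $c^L=0$, such that $b_\Theta\le\sqrt r$, $d_\Theta\le1$ and*
$$R_l(\mathcal J_\Theta)\ge\frac2{Vl}\Big(\sqrt r+\frac1{40}\sqrt{\min\{H,l\}}\Big).$$

In this range, the worst-case complexity under the constraints $b_\Theta\le\sqrt r$ and $d_\Theta\le1$ therefore exceeds $2\sqrt r/(Vl)$ by an amount of exact order $\sqrt{\min\{H,l\}}/(Vl)$.

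## 4 Localization and Parameter Selection

### 4.1 Localized Classes

Let $\|\phi\|_l^2=\frac1l\sum_{i\le l}\phi(x_i)^2$ and $\mathcal J_{\theta,\rho}=\{\phi\in\mathcal J_\theta:\|\phi\|_l^2\le\rho\}$. Let $\nu_j(\theta)$ be the eigenvalues of $G_\theta/(lV^2)$, and set
$$\psi_\theta(\rho)=\Big(\frac1l\sum_j\min\{\rho,\nu_j(\theta)\}\Big)^{1/2}.$$
For fixed $\theta$, this is the usual expression for the local complexity of a kernel ball (see (Sindhwani & Rosenberg, 2008) for two views).

**Corollary 1 (Uniform local complexity).** *For $t\ge0$, with probability at least $1-e^{-t}$, simultaneously for all $\theta$ and all $\rho>0$,*
$$\sqrt2\,\psi_\theta(\rho)-C\sqrt{\frac{\rho(H+t)}l}\le\sup_{\phi\in\mathcal J_{\theta,\rho}}\Big|\frac2l\sum_{i\le l}\sigma_i\phi(x_i)\Big|\le2\sqrt2\,\psi_\theta(\rho)+C\sqrt{\frac{\rho(H+t)}l}.$$

### 4.2 Selection Procedure

We condition on the inputs and write the labels as $y=m+\tau\xi$, where $m\in\mathbb R^l$ is unknown and $\tau>0$ is known.

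*Assumption A1:* The $\xi_i$ are independent and centered, with $\mathbb E\xi_i^2\le1$ and $\mathbb E\exp(\xi_i^2/9)\le2$. We write $\Sigma=\mathbb E\xi\xi^T$.

Uniform signs and standard Gaussian variables satisfy A1. Independent labels in $[-1,1]$, and in particular binary labels, satisfy it with $\tau=1$ and $m=\mathbb Ey$.

Let $\hat\phi_\theta$ be the predictor obtained by minimizing $\|\phi_f-y\|_l^2+\pi_\theta(f)$. Averaging the square losses of the individual views instead amounts to adding $1/(lV^2)$ to every $c^L_{vw}$, so that choice is covered too. The fitted values are $S_\theta y$, where $S_\theta=G_\theta(G_\theta+lV^2I)^{-1}$. We use a trace correction in the spirit of (Mallows, 1973) and (Arlot & Bach, 2009). Given a nonempty set $\Theta$, possibly that of all parameters:

- Define $\displaystyle \mathrm{crit}(\theta)=\min_f\big\{\|\phi_f-y\|_l^2+\pi_\theta(f)\big\}+\frac{2\tau^2}l\operatorname{tr}S_\theta$.
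- Output any $\hat\theta\in\Theta$ with $\mathrm{crit}(\hat\theta)\le\inf_\Theta\mathrm{crit}+\tau^2/l$.

The benchmark is
$$U(\theta)=\min_f\big\{\|\phi_f-m\|_l^2+\pi_\theta(f)\big\}+\frac{\tau^2}l\operatorname{tr}\big(S_\theta(2I-\Sigma)\big).$$
It bounds $\mathbb E\|\hat\phi_\theta-m\|_l^2$ for each fixed $\theta$, by (7) in the Appendix. When $\Sigma=I$, it is the familiar sum of the regularized approximation error and $\tau^2\operatorname{tr}S_\theta/l$.

**Theorem 3 (Cost of selection).**

*(i) Under A1, for $t\ge0$, with probability at least $1-e^{-t}$,*
$$\|\hat\phi_{\hat\theta}-m\|_l\le\inf_{\theta\in\Theta}\sqrt{U(\theta)}+C\tau\sqrt{\frac{H+t}l}.$$

*(ii) Let $\xi$ be standard Gaussian and $u\ge\max\{l,9\}$. There are a sample, linear kernels and a finite set $\mathcal M\subset\mathbb R^l$ such that $\inf_\theta U(\theta)\le2\tau^2/l$ for every $m\in\mathcal M$, while every estimator $\hat m$ satisfies*
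$$\max_{m\in\mathcal M}\mathbb E\|\hat m-m\|_l^2\ge\frac{\tau^2\min\{H,l\}}{112\,l}.$$

Hence, when $H\le l$ and $u\ge\max\{l,9\}$, no procedure has a worst-case remainder of smaller order than the one in (i).

## 5 Examples

**The lower constant.** Take $l=2$, two identical labeled points and $b_\theta>0$. Then $G_\theta$ is a multiple of the all-ones matrix and $\mathbb EZ_\theta=b_\theta/\sqrt2$, which equals the lower bound of Theorem 1. The constant $2^{-1/4}$ printed in (Maillard & Vayatis, 2009) should therefore read $2^{-1/2}$.

**The kernel family has quadratic dimension.** Let $V=2p+1$, $u=p$ and $l=2p^2$, and split the labeled points into $2p$ groups of size $p$. View $V$ has the zero kernel. For $v\le2p$, a function of view $v$ is a vector $a_v\in\mathbb R^p$ with its Euclidean norm. Its values are $a_v$ on the $v$-th labeled group, $a_v$ on the unlabeled points, and zero elsewhere.

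Take $\lambda_v=1$, $\gamma=0$ and $c^L=0$. For a symmetric $2p\times2p$ matrix $M$, let $c^U_{vw}=-M_{vw}$ for $v<w\le2p$, and $c^U_{vV}=\sum_wM_{vw}$. This is a linear bijection between matrices and weights, and for $M\succeq0$ it gives
$$G_\theta=(I+M)^{-1}\otimes I_p .$$
As $c^U$ ranges over positive weights, $(I+M)^{-1}$ ranges over an open set of symmetric matrices. The kernel family therefore has pseudo-dimension at least $V(V-1)/2$. Yet $n\le V^2$, so $H\le3V\log V$.

**Nonnegativity cannot be dropped.** In the same example, allow every $M\succeq0$. The agreement penalty is still a nonnegative form, but some weights may be negative. Arrange $\sigma$ as a $2p\times p$ matrix, and let $\Pi$ be an orthogonal projection of rank $p$ whose range contains its columns. With $M=s(I-\Pi)$ and $s\to\infty$, we have $d_\theta=1$, $Z_\theta=\sqrt2\,p$ and $b_\theta\to p$. So for every $\sigma$,
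$$\sup_{M\succeq0}\frac{Z_\theta-b_\theta}{d_\theta}\ge(\sqrt2-1)p\ge\frac{V-1}5 ,$$
whereas Theorem 1 gives $O(\sqrt{V\log V})$ for nonnegative weights. The two families have the same number of parameters and the same algebraic form, so these features alone cannot yield Theorem 1.

## 6 Discussion and Conclusion

The trace formula for co-regularized classes remains valid when all the parameters are learned. The worst-case cost of learning them is that of $V\log(Vn)$ degrees of freedom, both for the Rademacher complexity and for least squares selection.

Several limitations remain. The universal constants are large and have not been optimized. The lower bounds use weights spread over many scales, so the factor $\log n$ may be avoidable on restricted ranges. Theorem 3 measures the error at the labeled inputs and compares it with the risk bound $U$ rather than with the exact risk. Finally, we give no efficient algorithm for minimizing the selection criterion.

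## References

- Agarwal, N., Bullins, B., Hazan, E.: Second-order stochastic optimization for machine learning in linear time. JMLR 18 (2017)
- Arlot, S., Bach, F.: Data-driven calibration of linear estimators with minimal penalties. In: NIPS (2009)
- Bartlett, P.L., Mendelson, S.: Rademacher and Gaussian complexities: Risk bounds and structural results. JMLR 3, 463–482 (2002)
- Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. 41(6), 1704–1721 (2012); arXiv:0808.0163
- Blum, A., Mitchell, T.: Combining labeled and unlabeled data with co-training. In: COLT (1998)
- de Carli Silva, M.K., Harvey, N.J.A., Sato, C.M.: Sparse sums of positive semidefinite matrices. ACM Trans. Algorithms 12(1) (2016); arXiv:1107.0088
- Cortes, C., Mohri, M., Rostamizadeh, A.: Generalization bounds for learning kernels. In: ICML (2010)
- Latała, R., Oleszkiewicz, K.: On the best constant in the Khinchin–Kahane inequality. Studia Math. 109, 101–104 (1994)
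- Le, T.Q., Nguyen, A.T., Nguyen, V.A.: Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406 (2026)
- Lee, Y.T., Sun, H.: Constructing linear-sized spectral sparsification in almost-linear time. In: FOCS (2015)
- Maillard, O.-A., Vayatis, N.: Complexity versus agreement for many views. In: ALT (2009)
- Mallows, C.L.: Some comments on $C_p$. Technometrics 15, 661–675 (1973)
- Maurer, A., Pontil, M., Romera-Paredes, B.: An inequality with applications to structured sparsity and multitask dictionary learning. In: COLT (2014)
- Minh, H.Q., Bazzani, L., Murino, V.: A unifying framework in vector-valued reproducing kernel Hilbert spaces for manifold regularization and co-regularized multi-view learning. JMLR 17(25), 1–72 (2016)
- Nguyen, A.T., Nguyen, V.A.: Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343 (2026)
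- Pollack, R., Roy, M.-F.: On the number of cells defined by a set of polynomials. C. R. Acad. Sci. Paris 316, 573–577 (1993)
- Rosenberg, D., Bartlett, P.L.: The Rademacher complexity of co-regularized kernel classes. In: AISTATS, pp. 396–403 (2007)
- Rosenberg, D., Sindhwani, V., Bartlett, P.L., Niyogi, P.: Multiview point cloud kernels for semisupervised learning. IEEE Signal Processing Magazine 26(5), 145–150 (2009)
- Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18 (2013)
- Sindhwani, V., Niyogi, P., Belkin, M.: A co-regularization approach to semi-supervised learning with multiple views. In: ICML Workshop on Learning with Multiple Views (2005)
- Sindhwani, V., Rosenberg, D.: An RKHS for multi-view learning and manifold co-regularization. In: ICML (2008)
- Soloff, J.A., Guntuboyina, A., Jordan, M.I.: Covariance estimation with nonnegative partial correlations. arXiv:2007.15252 (2020)
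- Srebro, N., Ben-David, S.: Learning bounds for support vector machines with learned kernels. In: COLT (2006)
- Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 167–178 (1968)
- Ying, Y., Campbell, C.: Rademacher chaos complexities for learning the kernel problem. Neural Computation 22(11) (2010)

## Appendix - Proofs

We use three published results.

**(T1) Sparsification** (Batson et al., 2012, Theorem 3.1 with $d=9$, applied on the span). If finitely many vectors $a_e$ span a space of dimension at most $N$, there are $s_e\ge0$, at most $9N$ of them nonzero, such that
$$\sum_e a_ea_e^T\preceq\sum_e s_ea_ea_e^T\preceq4\sum_e a_ea_e^T.$$

**(T2) Concentration** (Rudelson & Vershynin, 2013, Theorem 1.1, and Hoeffding's inequality for sub-Gaussian sums). Under A1, for a fixed real $l\times l$ matrix $M$, a fixed $w\in\mathbb R^l$ and $s>0$, each of the inequalities
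$$|\xi^TM\xi-\operatorname{tr}(M\Sigma)|\le C\big(\|M\|_F\sqrt s+\|M\|s\big),\qquad|\xi^Tw|\le C\|w\|\sqrt s \tag{2}$$
fails with probability at most $2e^{-s}$.

**(T3) Sign patterns** (Warren, 1968; Pollack & Roy, 1993). A list of $p\ge1$ real polynomials of degree at most $D\ge1$ in $q$ variables takes at most $(CDp)^q$ sign vectors in $\{-1,0,1\}^p$.

### A Uniform Concentration Inequality

The first lemma adds a linear cost to (T1), as in (de Carli Silva et al., 2016), and then applies duality. Randomized sparsifiers of linear size appear in (Lee & Sun, 2015).

**Lemma 1.** *Every nonnegative weight vector $c$ is a finite convex combination of nonnegative weight vectors $c'$ that have at most $18V$ nonzero entries and satisfy $\frac14\Lambda(c)\preceq\Lambda(c')\preceq4\Lambda(c)$.*

*Proof.* The set of such $c'$ is closed. It is bounded because $2\sum_ec'_e=\operatorname{tr}\Lambda(c')$. Its convex hull is thus compact. By separation, it suffices to find, for each vector $g$ indexed by the pairs, such a $c'$ with $g^Tc'\ge g^Tc$.

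Let $(\mathbf e_v)$ be the standard basis. For $e=\{v,w\}$, put
$$a_e=\sqrt{c_e}\,\big(\mathbf e_v-\mathbf e_w,\sqrt{|g_e|}\big)\in\mathbb R^{V+1}.$$
These vectors lie in a subspace of dimension $V$. Apply (T1) separately to $E_+=\{e:g_e>0\}$ and to its complement $E_-$. Set $c'_e=s_ec_e$ on $E_+$ and $c'_e=s_ec_e/4$ on $E_-$. Then $c'$ has at most $18V$ nonzero entries.

The upper left $V\times V$ blocks of the inequalities in (T1) give the required bounds on $\Lambda(c')$. The last diagonal entries give
$$\sum_{E_+}c'_e|g_e|\ge\sum_{E_+}c_e|g_e|,\qquad\sum_{E_-}c'_e|g_e|\le\sum_{E_-}c_e|g_e| .$$
Subtracting yields $g^Tc'\ge g^Tc$. $\square$

The second lemma removes any dependence on the range of the parameters.

**Lemma 2.** *Let $F$ be a polynomial map of degree at most $D\ge1$ from $\mathbb R^q$ to $\mathbb R^{l\times l}$ (respectively, to $\mathbb R^l$). Let $t\ge0$ and $s=q\log(2Dl)+t$. Under A1, with probability at least $1-e^{-t}$, the first (respectively, second) inequality of (2) holds, with a larger universal constant, for all scalar multiples of all values of $F$.*

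*Proof.* Consider the matrix case. By homogeneity, it suffices to treat the matrices $M=aF(x)$ with $\|M\|=1$. Their entries lie in $[-1,1]$. Consider the polynomials
$$aF_{ij}(x)-k/l^2,\qquad i,j\le l,\quad k\in\mathbb Z,\ |k|\le l^2,$$
in the variables $(a,x)$. There are at most $3l^4$ of them. For each sign vector attained by a matrix of norm one, keep one such matrix. By (T3), the resulting set $\mathcal N$ satisfies $\log(|\mathcal N|+1)\le Cq\log(2Dl)$. Each $M$ is entrywise within $l^{-2}$ of some $M'\in\mathcal N$. Hence $\|M-M'\|_F\le1/l$ and $\|M'\|_F\le2\|M\|_F$.

Apply (T2) and a union bound to $\mathcal N\cup\{I\}$. With probability at least $1-e^{-t}$, the first inequality of (2) holds for all these matrices, with a larger constant. For $I$ it implies $\|\xi\|^2\le Cls$, since $s\ge\log2$. Therefore
$$|\xi^T(M-M')\xi-\operatorname{tr}((M-M')\Sigma)|\le(\|\xi\|^2+l)/l\le Cs ,$$
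and the inequality for $M$ follows.

In the vector case, the same construction gives unit vectors with $\|w-w'\|\le1/l$. The approximation error is then at most $\|\xi\|/l\le C\sqrt s$. $\square$

The next proposition is the core of the paper. It expresses an inverse through products of independent unbiased samples, a classical Monte Carlo device (see for instance (Agarwal et al., 2017)).

**Proposition 1.** *Let $\mathcal E$ be $\mathcal L$ or $\mathcal L\times\mathbb R$, with $P_\theta$ extended by zero in the second case. Fix a linear map $B:\mathcal E\to\mathbb R^l$, a vector $z\in\mathcal E$ and $t\ge0$. Under A1, the following holds with probability at least $1-e^{-t}$. For all $\theta$ and $\mu\ge0$ such that $Q=P_\theta+\mu B^TB\succ0$, the matrix $G=BQ^{-1}B^T$ satisfies*
$$|\xi^TG\xi-\operatorname{tr}(G\Sigma)|\le C\big(\|G\|_F\sqrt{H+t}+\|G\|(H+t)\big), \tag{3}$$
$$|\xi^TBQ^{-1}z|\le C\sqrt{\|G\|\,\langle z,Q^{-1}z\rangle\,(H+t)}. \tag{4}$$

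*Proof.* Call $P_\theta+\mu B^TB$ *sparse* if $c^L$ and $c^U$ each have at most $18V$ nonzero entries. For $k\ge0$ and sparse $Q_0,\dots,Q_k$ with $Q_0\succ0$, define
$$W_k=Q_0^{-1}(Q_0-Q_1)Q_0^{-1}\cdots(Q_0-Q_k)Q_0^{-1},\qquad W_0=Q_0^{-1}.$$

*Step 1: one event for all such products.* A sparse operator is described by two lists of $18V$ pairs of views, repetitions allowed, and by $39V+1\le40V$ real numbers. There are at most $V^{72V}$ choices of lists. Given the lists, the entries of the operator in an orthonormal basis are polynomials of degree at most two in those numbers.

Let $N=2nV\ge\dim\mathcal E$, and fix the lists of $Q_0,\dots,Q_k$. By Cramer's rule, $\det(Q_0)^{k+1}W_k$ is a polynomial map of degree at most $D=2N(k+1)$ in $q=40V(k+1)$ variables. So $BW_kB^T$ and $BW_kz$ are scalar multiples of values of polynomial maps of this degree. Apply Lemma 2 to both maps, for every $k$ and every choice of lists, with $t$ replaced by
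$$t_k=t+(k+1)(72V\log V+2).$$
The total failure probability is at most $2e^{-t}\sum_{k\ge0}e^{-2(k+1)}\le e^{-t}$. Moreover $q\log(2Dl)+t_k\le C(k+1)^2(H+t)$.

Thus, on one event of probability at least $1-e^{-t}$, the inequalities (2) hold for every $k$ and every $W_k$, with
$$M=BW_kB^T,\qquad w=BW_kz,\qquad s=(k+1)^2(H+t). \tag{5}$$
We fix $\xi$ in this event.

*Step 2: an exact expansion.* Take any $Q$ as in the statement. Apply Lemma 1 to $c^L$ and to $c^U$, and leave the other parameters unchanged. All the terms of $Q$ are positive semidefinite, and the agreement terms are linear and monotone in $\Lambda(c^L)$ and $\Lambda(c^U)$. We therefore obtain a random sparse operator $\tilde Q$, with finitely many values, such that
$$\tilde{\mathbb E}\tilde Q=Q,\qquad Q/4\preceq\tilde Q\preceq4Q .$$
Here $\tilde{\mathbb E}$ averages over this auxiliary randomness only.

Let $Q_0$ be $16$ times one fixed value of $\tilde Q$. It is sparse, and $4Q\preceq Q_0\preceq64Q$. Let $Q_1,Q_2,\dots$ be independent copies of $\tilde Q$, and put $E_j=I-Q_0^{-1/2}Q_jQ_0^{-1/2}$. Since $Q_0/256\preceq Q_j\preceq Q_0$, we have $\|E_j\|\le\eta:=255/256$. Also $W_k=Q_0^{-1/2}E_1\cdots E_kQ_0^{-1/2}$. The Neumann series and independence give
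$$Q^{-1}=Q_0^{-1/2}\sum_{k\ge0}(\tilde{\mathbb E}E_1)^k\,Q_0^{-1/2}=\sum_{k\ge0}\tilde{\mathbb E}W_k . \tag{6}$$

*Step 3: summation.* Put $A=BQ_0^{-1/2}$, so that $0\preceq AA^T\preceq G$. Hölder's inequality for Schatten norms gives $\|AXA^T\|_F\le\|X\|\,\|AA^T\|_F$ for every $X$. Hence
$$\|BW_kB^T\|_F\le\eta^k\|G\|_F,\qquad\|BW_kB^T\|\le\eta^k\|G\|,\qquad\|BW_kz\|\le\eta^k\sqrt{\|G\|\langle z,Q^{-1}z\rangle}.$$
The expressions inside the absolute values in (3) and (4) are linear in $Q^{-1}$. Substitute (6), and bound each term by (2) with the values (5). Since $\sum_k\eta^k(k+1)^2<\infty$, this proves (3) and (4). $\square$

### Proof of Theorem 1 and Corollary 1

*Part (i).* Apply Proposition 1 with $\mathcal E=\mathcal L$, $B=\Phi$ and $\xi=\sigma$, so that $\Sigma=I$. For any $\theta$ and $\mu\ge0$, write $Z^2=\sigma^TG\sigma$, $b^2=\operatorname{tr}G$, $d^2=\|G\|$ and $\varepsilon=d\sqrt{H+t}$. Since $\|G\|_F\le bd$, inequality (3) gives
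$$|Z-b|\,(Z+b)\le C(b\varepsilon+\varepsilon^2).$$
If $b>\varepsilon$, use $Z+b\ge b$. Otherwise use $Z+b\ge|Z-b|$. In both cases $|Z-b|\le C\varepsilon$. The case $\mu=0$ is (i).

*Corollary 1.* On the same event, take $\mu=1/(lV^2\rho)$. Then $\langle f,Qf\rangle=\pi_\theta(f)+\|\phi_f\|_l^2/\rho$. The constraint set defining $\mathcal J_{\theta,\rho}$ contains $\{\langle f,Qf\rangle\le1\}$ and is contained in $\{\langle f,Qf\rangle\le2\}$. So the supremum in the corollary lies between $2Z/(Vl)$ and $2\sqrt2Z/(Vl)$.

The matrix $G=G_\theta(I+\mu G_\theta)^{-1}$ has eigenvalues $lV^2\rho\nu_j/(\rho+\nu_j)$. Thus $\psi_\theta(\rho)/\sqrt2\le b/(Vl)\le\psi_\theta(\rho)$ and $d/(Vl)\le\sqrt{\rho/l}$. The corollary follows from $|Z-b|\le C\varepsilon$.

*Part (ii), upper bound.* By (1), we must bound $\mathbb E\sup_\Theta Z_\theta$. Integrating (i) over $t$ gives $b_\Theta+Cd_\Theta\sqrt H$. The bound with $l$ follows from $Z_\theta\le d_\theta\sqrt l$. If $2\le|\Theta|<\infty$, then (T2) and a union bound give (3) for the matrices $G_\theta$, $\theta\in\Theta$, with $\log(2|\Theta|)$ in place of $H$, and we conclude in the same way. If $|\Theta|=1$, Jensen's inequality gives $\mathbb EZ_\theta\le b_\theta$.

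*Part (ii), lower bound.* Let $G\succeq0$ be any $l\times l$ matrix, with $Z,b,d$ as above, and let $A=G^{1/2}$. Put $D_iZ(\sigma)=\frac12(Z(\sigma)-Z(\sigma^{(i)}))$, where $\sigma^{(i)}$ is $\sigma$ with its $i$-th sign flipped. Since $Z$ is even, its Fourier–Walsh expansion has no term of degree one. Hence
$$2\operatorname{Var}Z\le\sum_S|S|\hat Z(S)^2=\mathbb E\Big[Z\sum_iD_iZ\Big]=\sum_i\mathbb E(D_iZ)^2=2\sum_i\mathbb E(D_iZ)_+^2 .$$
For each $\sigma$, choose a unit vector $w$ with $w^TA\sigma=Z(\sigma)$. Then $D_iZ\le\sigma_i(Aw)_i$, so $\sum_iD_iZ\le Z$ and $\sum_i(D_iZ)_+^2\le d^2$. As $\mathbb EZ^2=b^2$, we obtain $\operatorname{Var}Z\le\min\{b^2/2,d^2\}$, which is the claim. $\square$

### Proof of Theorem 2

The next lemma shows that the two parameters attached to a view can encode of the order of $\log n$ bits.

**Lemma 3.** *Let $r\ge1$ and $u\ge\max\{l,9r^2\}$. There is an integer $h$ with $\min\{H,l\}/16\le h\le l$ that has the following property. For every affine map $T:\{-1,1\}^h\to\mathbb R^{l\times r}$ and every $\delta>0$, there are a sample, linear kernels and parameters $\theta_\omega$, with $\gamma=0$ and $c^L=0$, such that*
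$$\|G_{\theta_\omega}-T(\omega)T(\omega)^T\|\le\delta\qquad\text{for all }\omega\in\{-1,1\}^h.$$

*Proof.* Let $k=\lfloor\log_2(u/r-1)\rfloor$ and $h=\min\{l,(V-1)k\}$. Since $u/r-1\ge2\sqrt u$ and $n\le u^2$, we have $k\ge\log_2\sqrt u\ge\max\{1,\frac14\log_2n\}$. If $V\le n$, this gives $(V-1)k\ge H/16$. If $V>n$, then $h=l$. So $h$ is in the stated range.

Distribute the $h$ coordinates among the views $v<V$, at most $k$ to each. Since $T$ is affine, we can write $T(\omega)=\sum_{v<V}T_{v,j_v}$ for suitable matrices $T_{v,j}$. Here $j_v=j_v(\omega)\in\{1,\dots,2^k\}$ encodes the coordinates given to view $v$.

Choose disjoint groups of $r$ unlabeled points, numbered $0,\dots,2^k$, and let $\kappa>1$. We describe each view by a Euclidean space and by linear evaluation maps. Their representers are the sample points for a linear kernel. Values not specified are zero.

- A function of view $V$ is a vector $a\in\mathbb R^r$ with squared norm $\|a\|^2$. Its values on group $0$ are $a$.
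- A function of view $v<V$ is a tuple $(a_{v,j})_{1\le j\le2^k}$ of vectors of $\mathbb R^r$, with squared norm $\sum_j\kappa^{2j}\|a_{v,j}\|^2$. Its values are $\sum_jT_{v,j}a_{v,j}$ on the labeled points, $\sum_ja_{v,j}$ on group $0$, and $\kappa^{-j}a_{v,j}$ on group $j\ge1$.

For $\theta_\omega$, take $\lambda_V=1$, $\lambda_v=\kappa^{-2j_v-1}$ and $c^U_{vV}=\kappa^{2j_v-1}$, and set the other agreement weights to zero. The penalty is
$$\|a\|^2+\sum_{v<V}\Big[\kappa^{2j_v-1}\Big\|\sum_ja_{v,j}-a\Big\|^2+\sum_j\big(\kappa^{2(j-j_v)-1}+\kappa^{2(j_v-j)-1}\big)\|a_{v,j}\|^2\Big].$$
Suppose it is at most one. Then $\|a\|\le1$, and the vectors $\sum_ja_{v,j}-a$ and $a_{v,j}$ for $j\ne j_v$ have norm at most $\kappa^{-1/2}$. Hence $\Phi f=T(\omega)a+O(\kappa^{-1/2})$ as $\kappa\to\infty$, uniformly over such $f$.

Conversely, take $a_{v,j_v}=a$ and all other $a_{v,j}=0$. This gives $\Phi f=T(\omega)a$ with penalty $(1+2(V-1)/\kappa)\|a\|^2$. So for each $y\in\mathbb R^l$,
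$$\sqrt{y^TG_{\theta_\omega}y}=\sup_{\pi_{\theta_\omega}(f)\le1}y^T\Phi f\ \longrightarrow\ \|T(\omega)^Ty\| .$$
By polarization, $G_{\theta_\omega}\to T(\omega)T(\omega)^T$. There are finitely many $\omega$, so one large $\kappa$ serves for all of them. $\square$

With this $h$, we construct an affine $T$ such that each $T(\omega)T(\omega)^T$ is an orthogonal projection of rank at most $r$, and
$$\mathbb E\max_\omega\|T(\omega)^T\sigma\|>\sqrt r+\sqrt h/10 .$$

*Case $r\le h/4$.* Let the first column of $T(\omega)$ be $(\omega,0)/\sqrt h$, and let the others be zero. The maximum equals $\sqrt h\ge\sqrt r+\sqrt h/2$.

*Case $r>h/4$.* Let $g=\min\{h,r\}\ge h/4$. Partition $\{1,\dots,r\}$ into sets $I_1,\dots,I_g$, each of size at least $\lfloor r/g\rfloor\ge r/(2g)$. For $i\in I_j$, let column $i$ of $T(\omega)$ be $(\mathbf e_i+\omega_j\mathbf e_{r+i})/\sqrt2$. These columns are orthonormal, and
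$$\max_\omega\|T(\omega)^T\sigma\|^2=r+X,\qquad X=\sum_{j\le g}\Big|\sum_{i\in I_j}\sigma_i\sigma_{r+i}\Big|\in[0,r].$$
The inequality $\mathbb EZ\ge b/\sqrt2$ proved above, applied to all-ones matrices, gives $\mathbb EX\ge\sum_j\sqrt{|I_j|/2}\ge\sqrt{rg}/2$. By concavity, $\sqrt{r+X}\ge\sqrt r+(\sqrt2-1)X/\sqrt r$. Therefore
$$\mathbb E\sqrt{r+X}\ge\sqrt r+\frac{\sqrt2-1}4\sqrt h>\sqrt r+\frac{\sqrt h}{10}.$$

Now apply Lemma 3, and multiply every penalty by $1+l\delta$. The resulting set $\Theta$ has $d_\Theta\le1$ and $b_\Theta^2\le r$. For small $\delta$ the strict inequality persists by continuity. We conclude by (1) and $h\ge\min\{H,l\}/16$. $\square$

### Proof of Theorem 3

*Part (i).* Put $A=\Phi/V$ and $\varepsilon=\tau\sqrt{H+t}$. For a parameter $\theta$, write
$$S=S_\theta=A(lP_\theta+A^TA)^{-1}A^T,\qquad a=m^T(I-S)m .$$
For every $x\in\mathbb R^l$, the minimum of $\|x-Af\|^2+l\pi_\theta(f)$ is $x^T(I-S)x$. Thus $\bar U:=lU(\theta)=a+\tau^2\operatorname{tr}(S(2I-\Sigma))$. Since $0\preceq S\preceq I$ and $\Sigma\preceq I$, we have
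$$a+\tau^2\operatorname{tr}(S\Sigma)\le a+\tau^2\operatorname{tr}S\le\bar U,\qquad\tau^2\|S\|_F^2\le\bar U .$$

The operator $lP_\theta$ is itself a penalty operator. We use Proposition 1 twice, each time with $t+\log2$ in place of $t$. First, take $B=A$ and $\mu=1$. Then (3) gives, for all $\theta$,
$$\tau^2|\xi^TS\xi-\operatorname{tr}(S\Sigma)|\le C\big(\varepsilon\sqrt{\bar U}+\varepsilon^2\big).$$

Second, suppose $m\ne0$. Take $\mathcal E=\mathcal L\times\mathbb R$, $B(f,s)=sm-Af$ and $z=(0,1)$. The operator $Q=lP_\theta+B^TB$ is positive definite, and $\|BQ^{-1}B^T\|\le1$. Let $f_*$ minimize $\|m-Af\|^2+l\pi_\theta(f)$. The optimality condition shows that $Q(f_*,1)$ is a multiple of $z$. Pairing with $(f_*,1)$ identifies the multiple as $a>0$. Hence $\langle z,Q^{-1}z\rangle=1/a$ and $BQ^{-1}z=(I-S)m/a$. So (4) gives, for all $\theta$,
$$\tau|\xi^T(I-S)m|\le C\varepsilon\sqrt a .$$
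This bound is trivial if $m=0$.

Expanding the criterion gives
$$l\,\mathrm{crit}(\theta)-\tau^2\|\xi\|^2-\bar U=2\tau\xi^T(I-S)m-\tau^2\big(\xi^TS\xi-\operatorname{tr}(S\Sigma)\big).$$
For all $\theta$, the right side is at most $C_1(\varepsilon\sqrt{\bar U}+\varepsilon^2)$ in absolute value, with $C_1$ universal. Put $\hat U=lU(\hat\theta)$. By the choice of $\hat\theta$ and $\tau\le\varepsilon$, every $\theta\in\Theta$ satisfies
$$\hat U-C_1\varepsilon\sqrt{\hat U}\le\bar U+C_1\varepsilon\sqrt{\bar U}+(2C_1+1)\varepsilon^2 .$$
Completing the squares gives $\sqrt{\hat U}\le\sqrt{\bar U}+C\varepsilon$.

Finally, convexity of the square, applied in an eigenbasis of $S$, gives
$$\|Sy-m\|^2=\|\tau S\xi-(I-S)m\|^2\le\tau^2\xi^TS\xi+a . \tag{7}$$
At $\hat\theta$, the right side is at most $\hat U+C(\varepsilon\sqrt{\hat U}+\varepsilon^2)$. Hence $\|S_{\hat\theta}y-m\|\le\sqrt{\bar U}+C\varepsilon$ for every $\theta\in\Theta$. Dividing by $\sqrt l$ proves (i).

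*Part (ii).* Apply Lemma 3 with $r=1$ and $T(\omega)=V\sqrt l\,\bar\omega$, where $\bar\omega=(\omega,0)\in\mathbb R^l$. Let $\mathcal M=\{\tau\bar\omega:\omega\in\{-1,1\}^h\}$. As $\delta\to0$, the matrix $S_{\theta_\omega}$ tends to $\bar\omega\bar\omega^T/(1+h)$. For $m=\tau\bar\omega$, it follows that
$$lU(\theta_\omega)\longrightarrow\frac{2\tau^2h}{1+h}<2\tau^2 .$$
A small $\delta$ therefore gives the first claim.

Now draw $\omega$ uniformly. The Bayes rule for guessing $\omega_i$ is the sign of $y_i$, and its error probability is $\mathbb P(\xi_1>1)>1/7$. The sign of $\hat m_i$ errs at least as often, and each error costs at least $\tau^2$ in squared loss. The average of $\mathbb E\|\hat m-m\|_l^2$ over $\mathcal M$ is thus at least $\tau^2h/(7l)\ge\tau^2\min\{H,l\}/(112\,l)$. $\square$
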